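# Tight Conditional Bounds on the Running Time of SVM Based Recursive Feature Elimination with Few Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bedo, Sanderson and Kowalczyk showed that, as the regularisation constant $C$ tends to zero, SVM based Recursive Feature Elimination (RFE-SVM) can be replaced by a single centroid ranking. We determine how far this saving extends to $C>0$. We consider linear machines with balanced class weights, trained on $n^{o(1)}$ samples from the unit ball of $\mathbb R^n$, with all numbers given to $O(\log n)$ bits. Each step removes one feature whose absolute weight is within a factor $1+\varepsilon$ of the smallest. For the two quadratic losses we give an algorithm with running time $n^{1+o(1)}\min\{n,\,1+\min(C,1)/\varepsilon\}$, and prove that its exponent is optimal under the Strong Exponential Time Hypothesis (SETH). Under SETH, exact elimination needs time $n^{2-o(1)}$ even if $C$ is polynomially small, there are only $2^{O(\log^* n)}$ samples, and only 51% of the selected features have to be right. For the linear loss, exact elimination takes nearly linear time when $C\le2$ and, under SETH, nearly quadratic time for every fixed $C>2$.

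## 1 Introduction

*Recursive Feature Elimination* (RFE-SVM) [1] ranks features by training a linear SVM, discarding the feature of smallest absolute weight, and repeating. Typical inputs, such as microarrays, have few samples and very many features. With $m$ samples and $n\gg m$ features, retraining in the dual is cheap. The expensive part is recomputing the weights after each removal, which takes on the order of $mn^2$ operations in total.

Following experiments of Huang and Kecman [2], Bedo, Sanderson and Kowalczyk [3] proved that for most forms of SVM the rescaled weights converge to the difference of the class centroids as $C\to0$. The recursion then disappears, and one pass over the data followed by a sort suffices. One may hope that a better algorithm gives a similar saving at positive $C$, at least when $C$ is small or near-ties may be broken freely.

We settle this question, assuming SETH, for $m=n^{o(1)}$ samples in the unit ball and balanced class weights. Table 1 gives the answer. In particular, the nearly linear time of the centroid approach survives for the quadratic losses only while $\min(C,1)\le\varepsilon\, n^{o(1)}$. Beyond that range, it is just as hard to decide whether the centroid approach selected the same features as RFE-SVM.

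**Table 1.** Worst-case time up to factors $n^{o(1)}$, when $C$ and $\varepsilon$ are constants or powers of $n$ and the data have $O(\log n)$ bits. Upper bounds are unconditional. Superlinear lower bounds assume SETH.

| Loss | Exact | Tolerance $0<\varepsilon\le 1$ |
|---|---|---|
| Quadratic, $C>0$ | $n^2$ | $n\min\{n,\,1+\min(C,1)/\varepsilon\}$ |
| Linear, $C\le2$ | $n$ | $n$ |
| Linear, $C>2$ | $n^2$ | $n\min\{n,\,1/\varepsilon\}$ |

Earlier accelerations of RFE-SVM change the elimination schedule [1,4,5]. We know of no earlier superlinear time lower bound for the method, and of no subquadratic algorithm with a guarantee at every step. The second row of Table 1 is essentially known [6,7]. The exponential bound of [8] concerns the solution path as $C$ varies. The SETH bounds of [9] concern training one kernel machine on many samples, whereas each training problem below is small.

Our reductions present queries one after another, as in lower bounds for dynamic problems [10]. The difficulty is that the elimination must generate these queries itself, through a symmetric interaction between features. Our algorithm combines lazy evaluation [11], drift bounds [12] and the determinant argument of [13].

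Section 2 gives the algorithm and a lemma for building training sets. Sections 3 and 4 prove the lower bounds for exact and approximate elimination, respectively. Section 5 discusses their scope.

## 2 Theory

The training set consists of $m$ pairs $(\mathbf x_i,y_i)\in\mathbb R^n\times\{\pm1\}$ with $\|\mathbf x_i\|\le1$, of which $m_y\ge 1$ have label $y$. The machine trained on a feature set $S$ minimises

$$\|\mathbf w\|^2+\sum_i C_{y_i}\,l(\xi_i),\qquad \xi_i:=1-y_i\Big(\sum_{j\in S}w_jx_{ij}+b\Big),\qquad C_y:=\frac{C}{2m_y}.\tag{1}$$

This is the balanced case $B=0$ of [3]. The loss is one of the *quadratic* losses $\xi^2$ and $\max(0,\xi)^2$, or the *linear* loss $\max(0,\xi)$. The optimal weight vector $\mathbf w^S$ is unique.

Let $\mathbf z_j\in\mathbb R^m$ hold the values of feature $j$, and put $K_S:=\sum_{j\in S}\mathbf z_j\mathbf z_j^\top$. A pair $(\mathbf w,b)$ is optimal exactly when some $\boldsymbol\alpha\in\mathbb R^m$ satisfies

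$$w_j=\mathbf z_j\cdot\boldsymbol\alpha\ \ (j\in S),\qquad \sum_i\alpha_i=0,\qquad \alpha_i\in\tfrac12C_{y_i}y_i\,\partial l(\xi_i).\tag{2}$$

Such an $\boldsymbol\alpha$ is found from $K_S$ and the labels by a convex quadratic program in $m$ variables, which can be solved exactly in polynomial time [14].

### 2.1 Exact and Approximate Elimination

For $0\le\varepsilon\le1$, an *$\varepsilon$-run* starts with all features and repeatedly removes some $j\in S$ with

$$|w_j^S|\le(1+\varepsilon)\min_{i\in S}|w_i^S|.$$

For a given $k$, the run *selects* its last $k$ features. Exact RFE-SVM is the case $\varepsilon=0$. The *centroid approach* selects the $k$ largest coordinates, in absolute value, of $\bar{\mathbf x}_{+1}-\bar{\mathbf x}_{-1}$, where $\bar{\mathbf x}_y$ is the mean of class $y$.

An input has *precision* $L$ if its entries are multiples of $2^{-L}$, and $C$ and $\varepsilon$ are ratios of $L$-bit integers. We write $L_C$ for the bit length of $C$. Define

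$$\theta:=\begin{cases}\min(C,1)&\text{for the quadratic losses,}\\ 0&\text{for the linear loss with }C\le2,\\ 1&\text{for the linear loss with }C>2,\end{cases}$$

and read $\theta/0$ as $0$ if $\theta=0$ and as $\infty$ otherwise.

The *orthogonal vectors* problem asks whether two lists of $N$ vectors contain a pair, one from each list, with inner product zero. We use two consequences of SETH [15].

- **(H1)** [16] For every $\delta>0$ there is a $c$ such that the problem for vectors in $\{0,1\}^{c\log N}$ cannot be solved in time $O(N^{2-\delta})$.
- **(H2)** [17] There is a $c$ such that the problem for integer vectors of dimension $c^{\log^*N}$, with $O(\log N)$-bit entries, requires time $N^{2-o(1)}$.

### 2.2 Formal Results

We begin with the upper bound. It rests on the fact that the effect of a removal is proportional to the removed weight, which is nearly the smallest weight present.

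**Theorem 1.** *For each of the three losses, an $\varepsilon$-run on an input of precision $L$ can be computed deterministically in time*

$$n\cdot\min\{n,\,1+\theta/\varepsilon\}\cdot\operatorname{poly}(m,L,\log n).$$

*Proof.* **Case $\theta=0$.** Take $\alpha_i=C_{y_i}y_i/2$ and $b=0$. Then $\mathbf w$ is the restriction to $S$ of $\frac C4(\bar{\mathbf x}_{+1}-\bar{\mathbf x}_{-1})$. Its norm is at most $C/2\le1$, so every $\xi_i\ge0$ and (2) holds. Sorting the centroid weights therefore gives an exact run.

**Case $\theta>0$.** Put $\Lambda:=\operatorname{diag}(1/C_{y_i})$ for the quadratic losses and $\Lambda:=0$ for the linear loss. Let $S'=S\setminus\{j\}$, mark the solution for $S'$ by primes, and put $\boldsymbol\delta:=\boldsymbol\alpha'-\boldsymbol\alpha$.

The subdifferential $\partial l$ is monotone, and it is 2-Lipschitz for the quadratic losses. Hence (2) gives $\delta_iy_i(\xi_i'-\xi_i)\ge\Lambda_{ii}\delta_i^2$. Sum over $i$. The biases cancel because $\sum_i\delta_i=0$, and $K_S\boldsymbol\alpha-K_{S'}\boldsymbol\alpha'=w_j\mathbf z_j-K_{S'}\boldsymbol\delta$. We obtain

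$$\boldsymbol\delta^\top(K_{S'}+\Lambda)\boldsymbol\delta\le w_j\,\mathbf z_j\cdot\boldsymbol\delta.\tag{3}$$

The algorithm works in epochs. At the start of an epoch it computes $H:=K_S+\Lambda$ and $\lambda_j:=\mathbf z_j^\top H^+\mathbf z_j$ for $j\in S$, where $H^+$ is the pseudoinverse. Let $\ell_j$ be the power of two with $\lambda_j\le\ell_j^2<4\lambda_j$, or $0$ if $\lambda_j=0$. The epoch ends when the $\lambda_j$ of the features removed during it sum to more than $1/2$.

Until then $K_{S'}+\Lambda\succeq H/2$. Also $|\mathbf z_i\cdot\boldsymbol\delta|\le\ell_i(\boldsymbol\delta^\top H\boldsymbol\delta)^{1/2}$, since $\mathbf z_i$ lies in the range of $H$. Thus (3) implies

$$|w_i'-w_i|\le2\ell_i\ell_j|w_j|\qquad(i\in S').\tag{4}$$

The algorithm stores an estimate $\hat w_i$ for each remaining feature. To *refresh* $i$ is to set $\hat w_i:=\mathbf z_i\cdot\boldsymbol\alpha$. All features are refreshed at the start of an epoch. Let $t_i$ be the sum of $\ell_j$ over the features removed since $i$ was last refreshed. One step does the following.

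1. Remove the feature $j$ with the smallest $|\hat w_j|$.
2. Update $K_S$ and recompute $\boldsymbol\alpha$.
3. If the epoch has ended, start a new one. Otherwise refresh every $i$ with $9\ell_it_i>\varepsilon$.

We claim that between steps

$$|w_i-\hat w_i|\le3\ell_it_i|\hat w_i|\le\tfrac\varepsilon3|\hat w_i|.\tag{5}$$

If (5) holds before a step, then $|w_j|\le\frac43|\hat w_j|\le\frac43|\hat w_i|$ for every remaining $i$. So (4) preserves the first inequality within an epoch, and the refreshes restore the second. By (5), each removed feature satisfies

$$|w_j|\le\frac{1+\varepsilon/3}{1-\varepsilon/3}\,|w_i|\le(1+\varepsilon)|w_i|$$

for all $i\in S$. The output is therefore an $\varepsilon$-run.

We now count refreshes. The sum $\sum_j\lambda_j=\operatorname{tr}(H^+K_S)$ is at most $m$. For the quadratic losses it is also at most $\operatorname{tr}(\Lambda^{-1}K_S)\le C$. In both cases it is at most $m\theta$. Apart from its initial refreshes, an epoch thus makes at most $n^2$ refreshes, and for $\varepsilon>0$ at most

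$$\frac9\varepsilon\Big(\sum_j\ell_j\Big)^2\le\frac{36\,nm\theta}{\varepsilon}.$$

Two heaps suffice to schedule them: one for the values $|\hat w_i|$, and one for the deadlines on the running sum of the $\ell_j$.

Finally, we count epochs. From one epoch to the next, either the rank of $H$ falls or the product of its nonzero eigenvalues falls by a factor of at least $e^{1/2}$. This follows from $\det(I-M)\le e^{-\operatorname{tr}M}$ for $0\preceq M\preceq I$, applied on the range of $H$. Up to sign, that product is a coefficient of the characteristic polynomial. The matrices $H$ have a common denominator and $O(L+\log m)$-bit entries, so the logarithm of the product is $O(m(L+\log m))$ in absolute value. There are therefore $O(m^2(L+\log m))$ epochs. All numbers used have bit length $\operatorname{poly}(m,L,\log n)$. □

For the lower bounds it is convenient to prescribe the weights through a small regression problem. Let $\boldsymbol\mu\in\mathbb R^{n_0}$, and let $U\in\mathbb R^{n_0\times q}$ have rows $\mathbf u_j$. Define the *residuals*

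$$\mathbf r^S:=(I+U_SU_S^\top)^{-1}\boldsymbol\mu_S=\boldsymbol\mu_S-U_S\boldsymbol\beta^S,\qquad \boldsymbol\beta^S:=(I+U_S^\top U_S)^{-1}U_S^\top\boldsymbol\mu_S,\tag{6}$$

where the subscript $S$ restricts to the rows in $S$.

**Lemma 1.** *Suppose $\theta>0$, $\boldsymbol\mu\in[-2,2]^{n_0}$, $q\|U\|_F^2\le\theta/5$ and $0<\zeta<1$. There is a training set with $m=4q$ samples and precision $L=O(L_C+\log(n_0q/\zeta))$, whose features are $1,\dots,n_0$ and a set $E$ of extra features, with the following properties.*

1. *$E$ is empty for the quadratic losses, and $|E|=m$ for the linear loss.*
2. *For every $S\subseteq\{1,\dots,n_0\}$, the weights trained on $S\cup E$, after multiplication by a positive number, are within $\zeta$ of $r_j^S$ for all $j\in S$.*
3. *The centroid weights, after multiplication by a positive number, are within $\zeta$ of $\mu_j$ for all $j\le n_0$.*
4. *In both of these weight vectors, each weight on $E$ is more than twice as large in absolute value as any weight outside $E$.*

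*The set is computable in time $n_0\operatorname{poly}(q,L)$ from $O(L)$-bit approximations of $\boldsymbol\mu$ and $U$.*

*Proof.* Perturb $\boldsymbol\mu$ by at most $\zeta/2$ in norm and $U$ by at most $\zeta/(4\sqrt{n_0})$ in Frobenius norm, without increasing any entry in absolute value. The resolvent identity shows that every $\mathbf r^S$ moves by at most $\zeta$. We use this freedom to make the entries below dyadic, and then realise the perturbed residuals exactly.

With $U^{(\nu)}$ denoting column $\nu$ of $U$, the samples are

$$\mathbf x=y\big(\tau\boldsymbol\mu+\sigma\omega U^{(\nu)}\big),\qquad y,\sigma\in\{\pm1\},\quad\nu=1,\dots,q,\tag{7}$$

with label $y$. The difference of the centroids is $2\tau\boldsymbol\mu$.

**Case of the quadratic losses.** Take $\omega:=\sqrt{q/C}$, and let $\tau$ be the largest power of two with $2\sqrt{n_0}\,\tau\le\frac12\min(1,1/C)$. The samples lie in the unit ball. For $l(\xi)=\xi^2$, the risk (1) equals

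$$\|\mathbf w\|^2+\|U_S^\top\mathbf w\|^2+C(1-\tau\boldsymbol\mu_S\cdot\mathbf w)^2+Cb^2.$$

It is minimised by $b=0$ and

$$\mathbf w=\frac{C\tau\,\mathbf r^S}{1+C\tau^2\,\boldsymbol\mu_S\cdot\mathbf r^S}.$$

Since $\|\mathbf w\|\le C\tau\|\boldsymbol\mu\|\le\frac12$, every $\xi_i$ is positive. The same point is therefore optimal for $\max(0,\xi)^2$.

**Case of the linear loss.** Put $\chi:=\min(1,C-2)/20$ and $\mu_*:=\lceil8q\sqrt{n_0}/\chi^2\rceil$. For each $\nu$, add four features to $E$. Each has $\mu$-entry $\mu_*$; two have the row $\mathbf e_\nu/2$ and two have the row $-\mathbf e_\nu/2$, where $\mathbf e_\nu$ is a standard basis vector.

Use the enlarged pair $(\tilde{\boldsymbol\mu},\tilde U)$ in (7), with dyadic numbers $\omega\in[\chi/4,\chi/2]$ and $\tau$ such that $1-2\chi\le\tau\|\tilde{\boldsymbol\mu}\|\le1-\chi$. The columns of $\tilde U$ have norm below 2, so the samples lie in the unit ball.

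Now restrict to $S\cup E$. We have $\tilde U^\top\tilde U=I+U_S^\top U_S$ and $\tilde U^\top\tilde{\boldsymbol\mu}=U_S^\top\boldsymbol\mu_S$. Hence $\tilde{\mathbf r}:=\tilde{\boldsymbol\mu}-\tilde U\boldsymbol\beta^S$ is orthogonal to the columns of $\tilde U$. It equals $\mathbf r^S$ on $S$, and its entries on $E$ are $\mu_*\mp\beta_\nu^S/2$. Set

$$\mathbf w:=\frac{\tilde{\mathbf r}}{\tau\|\tilde{\mathbf r}\|^2},\qquad b:=0,\qquad \alpha_{y,\sigma,\nu}:=y\,\frac{1-\sigma q\tau\beta^S_\nu/\omega}{m\tau^2\|\tilde{\mathbf r}\|^2}.$$

Then all $\xi_i=0$, and the two equalities in (2) hold.

Both $\|\boldsymbol\beta^S\|$ and $\|\mathbf r^S\|$ are at most $2\sqrt{n_0}$, which gives property 4. Since $\tau\le1/\mu_*$, we also have

$$q\tau|\beta^S_\nu|/\omega\le\chi,\qquad \tau\|\tilde{\mathbf r}\|\ge\tau\sqrt m\,\mu_*\ge1-3\chi.$$

Consequently

$$0\le m\,y_i\alpha_i\le\frac{1+\chi}{(1-3\chi)^2}\le1+10\chi\le\frac C2,$$

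which is the last condition in (2). □

By property 4, an $\varepsilon$-run removes no feature of $E$ while other features remain.

## 3 A Lower Bound for Exact Elimination

The next construction makes the selected set depend on whether two lists contain an orthogonal pair. The reduction itself is unconditional.

**Theorem 2.** *Let $\theta>0$. Let $\mathbf a_1,\dots,\mathbf a_N,\mathbf b_1,\dots,\mathbf b_N\in\mathbb Z^d$ have squared norms at most an integer $D\ge1$, and suppose that all $\mathbf a_t\cdot\mathbf b_i\ge0$. In time $N\operatorname{poly}(d,L)$ one can construct a training set and two disjoint sets $P_+,P_-$ of $N+1$ features each, such that:*

1. *there are $m=4(d+4)$ samples and $4N+2+|E|$ features, with $E$ as in Lemma 1, and the precision is $L=O(L_C+\log(NDd))$;*
2. *for $k=N+1+|E|$, every exact run selects $P_+\cup E$ if there is no orthogonal pair, and $P_-\cup E$ otherwise.*

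*Proof.* We first analyse a simpler process. Each feature has an offset $o_j$ and a vector $\mathbf u_j$. After a set $J$ has been removed, the *state* and the *scores* are

$$\mathbf v:=\mathbf v_0+\sum_{j\in J}\mathbf u_j,\qquad \psi_i:=o_i+\mathbf u_i\cdot\mathbf v.$$

A feature of least score is removed next.

Put $\mathbf a_{N+1}:=\mathbf 0$ and

$$W:=4D+4,\quad R:=10NW^2,\quad V:=N+1,\quad M:=2(R+V).$$

Vectors have five blocks, of which the second has dimension $d$ and the others are scalars. Let $\mathbf v_0:=(1,\mathbf a_1,0,0,0)$. The features are as follows, with $1\le t,i\le N$ and $\sigma=\pm1$.

| Feature | Vector $\mathbf u$ | Offset $o$ |
|---|---|---|
| clock $t$ | $(1,\ \mathbf a_{t+1}-\mathbf a_t,\ 0,\ 0,\ 0)$ | $Wt+\frac12-t-(\mathbf a_{t+1}-\mathbf a_t)\cdot\mathbf a_t$ |
| probe $i$ | $(W,\ \mathbf b_i,\ 1,\ 0,\ 0)$ | $0$ |
| arbiter $\sigma$ | $(0,\ \mathbf 0,\ \sigma,\ \sigma V,\ M)$ | $W(N+\frac12)-\frac\sigma2$ |
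| bank $\sigma$ ($N$ copies) | $(0,\ \mathbf 0,\ 0,\ \sigma,\ 0)$ | $R+3V$ |

For clocks, probes and arbiters, the offset and the first three blocks together contribute at most $R$ to the absolute value of the score, whatever $J$ is. While at most one arbiter has been removed, the fourth block of $\mathbf v$ is below $2V$ in absolute value. The bank scores then lie in $(R+V,R+5V)$. Hence no bank feature is removed before the first arbiter. Once one arbiter is gone, the other has score at least $M^2-2V^2-R>R+5V+1$, so it is removed last.

We determine which arbiter goes first. Suppose that exactly the clocks $1,\dots,t-1$ have been removed, where $t\le N$. Then $\mathbf v=(t,\mathbf a_t,0,0,0)$, and:

- clock $t$ has score $Wt+\frac12$;
- a later clock has score at least $Wt+\frac12+(W-1)-4D$;
- probe $i$ has score $Wt+\mathbf a_t\cdot\mathbf b_i$;
- both arbiters have scores above $WN+1$.

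So a probe is removed next if $\mathbf a_t$ is orthogonal to some $\mathbf b_i$, and clock $t$ is removed next otherwise.

If there is no orthogonal pair, all clocks are removed in order. The probes then have score $W(N+1)$, and arbiter $+1$ goes next. If there is an orthogonal pair, a probe is removed before either arbiter. With $p\ge1$ probes removed, arbiter $\sigma$ has score $W(N+\frac12)+\sigma(p-\frac12)$. Thus arbiter $-1$ goes before arbiter $+1$.

Say arbiter $\sigma$ goes first. All remaining clocks and probes are removed before any bank feature. The fourth block of $\mathbf v$ keeps the sign $\sigma$, because $V>N$. Hence all of bank $-\sigma$ is removed before any of bank $\sigma$. The last $N+1$ features form the set $P_\sigma$ consisting of bank $\sigma$ and arbiter $-\sigma$.

It remains to realise this process by a machine. Put $c_i:=o_i+\mathbf u_i\cdot(\mathbf v_0+\sum_j\mathbf u_j)$, where the sum runs over all features. Let $\boldsymbol\mu:=\mathbf 1+\kappa\mathbf c$, and let $U$ have rows $\sqrt\kappa\,\mathbf u_j$. For the remaining set $S$, write $A:=(\mathbf u_i\cdot\mathbf u_j)_{i,j\in S}$. Then $\boldsymbol\psi=\mathbf c_S-A\mathbf 1$, and so

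$$(I+\kappa A)(\mathbf 1+\kappa\boldsymbol\psi)=\boldsymbol\mu_S+\kappa^2A\boldsymbol\psi,\qquad \|\mathbf r^S-\mathbf 1-\kappa\boldsymbol\psi\|\le\kappa^2\|A\boldsymbol\psi\|.$$

All offsets, vectors and scores are bounded by a polynomial in $N$ and $D$. We can therefore choose $\kappa=\theta/\operatorname{poly}(N,D,d)$ so that the hypotheses of Lemma 1 hold and, for every $S$, we have $\kappa\|\boldsymbol\psi\|_\infty\le\frac12$ and $\kappa\|A\boldsymbol\psi\|\le\frac1{16}$.

Apply the lemma with $\zeta=\kappa/16$. The rescaled weights are positive and within $\kappa/8$ of $1+\kappa\psi_i$. Scores are multiples of $\frac12$, so every exact run always removes a feature of least score. □

**Corollary 1.** *Assume SETH. Let $C=C(n)$ be computable in time $\operatorname{poly}(\log n)$, have $O(\log n)$ bits, and satisfy $\theta>0$. On inputs with $2^{O(\log^*n)}$ samples and precision $O(\log n)$, it takes time $n^{2-o(1)}$ to output $k$ features of which at least 51% are selected by an exact run, where $k=\Theta(n)$ is part of the input. For the quadratic losses, the same bound holds for finding the last feature of an exact run.*

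*Proof.* Start with an instance from (H2). Replace each vector by its tensor square. This squares the dimension and all inner products, so Theorem 2 applies. Add identically zero features until $n=8N$; these have weight zero and are removed first.

Since $|E|=o(k)$, an output that is 51% correct has more than half its members in the correct set $P_\sigma$. This decides the instance. For the quadratic losses, the last feature also lies in $P_\sigma$. □

## 4 A Lower Bound for Approximate Elimination

The construction above uses very small couplings, so that second order effects vanish. This wastes a polynomial factor in $\varepsilon$. To match Theorem 1 we need couplings within polylogarithmic factors of the largest that Lemma 1 permits. We therefore use groups of features as clocks, and solve the nonlinear part of their dynamics exactly.

**Theorem 3.** *Let $\theta>0$, and let $\mathbf a_1,\dots,\mathbf a_Q,\mathbf b_1,\dots,\mathbf b_N\in\{0,1\}^d$, where $Q$ divides $N$. In time $N\operatorname{poly}(d,L)$ one can construct a training set with $m=4(d+1)$ samples, $4N+|E|$ features and precision $L=O(L_C+\log(Nd))$, with $E$ as in Lemma 1, that has the following property. For $k=2N+|E|$ and every*

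$$\varepsilon\le\frac{\theta}{10^4d^2Q},$$

*all $\varepsilon$-runs select the same set as the centroid approach if there is no orthogonal pair, and none does otherwise.*

*Proof.* Put $\mathbf a_{Q+1}:=\mathbf 0$ and

$$g:=\frac NQ,\qquad \rho:=\frac{\theta}{2000d^2},\qquad \kappa:=\frac\rho N,\qquad \eta:=g\kappa=\frac\rho Q,\qquad s:=20d\kappa.$$

Note that $sN\le1/100$. For $-1\le t\le Q$ let $\Gamma_t:=1+8sN+sg(Q-t)$, which lies in $[1,1.1]$. Define

$$h_{Q+1}:=1-\frac{4sN\big(2+(d+\frac12)\eta\big)}{\Gamma_Q},\qquad h_t:=h_{Q+1}\frac{\Gamma_Q\Gamma_{Q-1}}{\Gamma_{t-1}\Gamma_{t-2}}\quad(1\le t\le Q).$$

Then $0.9\le h_{Q+1}<1$ and $h_t>0.74$. Since $h_{t+1}/h_t=\Gamma_{t-2}/\Gamma_t$, we have

$$\Delta_t:=h_{t+1}-h_t=\frac{2sg\,h_t}{\Gamma_t}\ge20d\eta.\tag{8}$$

Put $\bar h_t:=h_t+\frac34\Delta_t$. The features are as follows, with $1\le i\le N$ and $1\le t\le Q$.

| Feature | $\mu_j$ | Row $\mathbf u_j=(u_j^0,\mathbf u_j')$ |
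|---|---|---|
| probe $i$ | $1-\eta/2$ | $(2\sqrt s,\ \sqrt\kappa\,\mathbf b_i)$ |
| twin $i$ | $1+(d+1)\eta$ | $(2\sqrt s,\ -\sqrt\kappa\,\mathbf b_i)$ |
| test group $t$ ($g$ copies) | $(1+h_t)/2$ | $(\sqrt s,\ \mathbf 0)$ |
| switch group $t$ ($g$ copies) | $\bar h_t$ | $(0,\ \sqrt\kappa\,(\mathbf a_{t+1}-\mathbf a_t)/\bar h_t)$ |

We have $\sum_j\|\mathbf u_j'\|^2\le5d\rho$ and $\sum_j(u_j^0)^2=9sN=180d\rho$. Thus $(d+1)\|U\|_F^2\le\theta/5$, and we apply Lemma 1 with $\zeta=\eta/16$.

By (8), test and switch features have $0<\mu_j\le1-5d\eta$. The centroid approach therefore selects the probes, the twins and $E$.

Call a set $S$ *scheduled* if it arises by removing features in the order test group 1, switch group 1, test group 2, and so on. The *current group* is the one to be removed from next. A scheduled set contains all probes and twins, whose cross terms in $U_S^\top U_S$ cancel. Hence (6) splits into separate equations for the two blocks of $\boldsymbol\beta^S=(\beta^0,\boldsymbol\beta')$.

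**First block.** Put $\phi:=\sqrt s\,\beta^0$ and $\phi_t:=(1-h_t)/2$. We claim that $\phi=\phi_t$ when the remaining test features are exactly those of groups $t,\dots,Q$.

For $t=Q+1$ this is the definition of $h_{Q+1}$. Restoring test group $t$ changes the denominator of $\phi$ from $\Gamma_t$ to $\Gamma_{t-1}$, and adds $sg(1+h_t)/2$ to its numerator. The claim follows by backward induction, because (8) is equivalent to

$$\Gamma_{t-1}\phi_t=\Gamma_t\phi_{t+1}+sg\,\frac{1+h_t}2.$$

When test group $t$ is partly present, $\phi$ is a monotone fractional linear function of the number of its remaining members. So $\phi_{t+1}\le\phi\le\phi_t$.

**Second block.** The contributions of the switch groups telescope, giving

$$\sum_{j\in S}\mu_j\mathbf u_j'=-g\sqrt\kappa\,\bar{\mathbf a}-(d+\tfrac32)\eta\sqrt\kappa\sum_i\mathbf b_i.$$

Here $\bar{\mathbf a}=\mathbf a_t$ while test group $t$ is current. While switch group $t$ is current, $\bar{\mathbf a}$ is a convex combination of $\mathbf a_t$ and $\mathbf a_{t+1}$.

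The matrix inverted in this block is at least $I$ and within $5d\rho$ of $I$. Using $\eta N=g\rho$, we obtain

$$\|\boldsymbol\beta'+g\sqrt\kappa\,\bar{\mathbf a}\|\le8d^{3/2}\rho\,g\sqrt\kappa.$$

As $\|\mathbf u_j'\|\le2\sqrt{\kappa d}$, replacing $\boldsymbol\beta'$ by $-g\sqrt\kappa\,\bar{\mathbf a}$ changes any residual by at most $16d^2\rho\eta\le\eta/8$. Writing $\pm$ for an error bound, the residuals in a scheduled set are

$$\begin{aligned}
\text{test group }t':&\quad (1+h_{t'})/2-\phi,\\
\text{switch group }t':&\quad \bar h_{t'}\pm2d\eta,\\
\text{probe }i:&\quad 1-2\phi+\eta(\bar{\mathbf a}\cdot\mathbf b_i-\tfrac12)\pm\eta/8,\\
\text{twin }i:&\quad 1-2\phi+\eta(d+1-\bar{\mathbf a}\cdot\mathbf b_i)\pm\eta/8.
\end{aligned}$$

All of them exceed $0.7$.

**Case: test group $t$ is current.** Its residual $r$ lies in $[h_t,\,h_t+\Delta_t/2]$. Later test groups exceed $r$ by at least $\Delta_t/2$. The remaining switch groups exceed it by at least $\Delta_t/4-2d\eta\ge3d\eta$.

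Moreover $1-2\phi-r=\phi_t-\phi\ge0$, with equality while the group is intact. So all twins, and all probes with $\mathbf a_t\cdot\mathbf b_i\ge1$, exceed $r$ by at least $3\eta/8$. While the group is intact, a probe with $\mathbf a_t\cdot\mathbf b_i=0$ lies at least $3\eta/8$ below $r$.

**Case: switch group $t$ is current.** Now $\phi=\phi_{t+1}$. The current residual is at most $\bar h_t+2d\eta\le h_{t+1}-3d\eta$. Every other residual is at least $h_{t+1}-5\eta/8$.

In both cases the least residual is below 1, and the gaps just found are at least $3\eta/8$. After the errors allowed by Lemma 1 they are at least $\eta/4$. Since $\varepsilon\le\eta/5$, no $\varepsilon$-run can cross such a gap.

If there is no orthogonal pair, every $\varepsilon$-run thus removes precisely the $2N$ test and switch features in its first $2N$ steps. Otherwise it follows the schedule up to the first $t$ for which $\mathbf a_t$ has an orthogonal partner, and then removes a probe. □

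**Corollary 2.** *Assume SETH, and fix $0<\gamma\le1$. Let $C(n)$ and $\varepsilon(n)$ be computable in time $\operatorname{poly}(\log n)$, have $O(\log n)$ bits, and satisfy $\theta>0$ and $\varepsilon\le\theta n^{-\gamma}$. For every $\delta>0$ there is a $c$ such that, on inputs with at most $c\log n$ samples and precision $O(\log n)$, neither of the following tasks can be done in time $O(n^{1+\gamma-\delta})$:*

1. *outputting the $k$ features selected by some $\varepsilon$-run, for a given $k$;*
2. *deciding whether all $\varepsilon$-runs select the same $k$ features as the centroid approach, given that either all do or none does.*

*Proof.* On the instances of Theorem 3, a solution to the first task solves the second. Take an instance from (H1), with $N$ a power of two and $d=O(\log N)$. Put $n:=8N$, and let $Q$ be the largest power of two not exceeding $n^\gamma/(10^4d^2)$.

Split the first list into $N/Q$ blocks. Apply Theorem 3 to each block together with the whole second list, and pad with zero features up to $n$. An algorithm for the second task would decide the instance in time

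$$\frac NQ\big(N^{1+\gamma-\delta}+N\big)\operatorname{poly}(\log N)=N^{2-\min(\gamma,\delta)}\operatorname{poly}(\log N).$$

This contradicts (H1). □

Theorem 1 and Corollaries 1 and 2 together give Table 1.

## 5 Discussion and Conclusions

For the quadratic losses, the weights converge to the centroid direction as $C\to0$, but under SETH the cost of exact elimination stays nearly quadratic at every inverse polynomial $C$. The quantity that interpolates between the centroid approach and the full recursion is $\min(C,1)/\varepsilon$. For the linear loss the change is abrupt, and occurs at $C=2$ in the normalisation (1).

Some growth in the number of samples is necessary in Corollary 1. For fixed $m$, split the features into blocks of size $p$. Within a block, the feature of smallest absolute weight is determined by the position of $\boldsymbol\alpha$ relative to the hyperplanes $(\mathbf z_i\pm\mathbf z_j)\cdot\boldsymbol\alpha=0$. Point location takes $O(\log p)$ operations after $p^{O(m)}$ preprocessing [18]. Querying every block at each step, and rebuilding the one that lost a feature, gives $n^{2-\Omega(1/m)}$ operations for a suitable $p$.

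Removing features in chunks is the usual practical remedy. The proof of Theorem 3 applies unchanged to the variant that removes the $N/Q$ smallest weights at each iteration, since those iterations begin with intact groups. Under SETH, polynomially many such iterations therefore cost essentially one pass over the features each. Schedules with only $O(\log n)$ iterations, such as halving [1], are already nearly linear in time and are not affected.

The lower bounds concern worst-case inputs with many nearly equal weights, and they say nothing about predictive accuracy on real data. We have also not determined the best dependence on $m$ when the numbers of samples and features are comparable. With few samples and under SETH, however, the nearly linear time obtained in [3] extends to the range given by Theorem 1 and no further.
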